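\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[square,numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Asymptotically Matching the Optimal Anonymous Independent Reward Scheme under an Unknown Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content platform splits a budget among $n$ agents to maximize total quality. Agent $i$ pays $\theta^i c(x)$ to produce quality $x$, where $c$ is convex and common to all agents, and the private types $\theta^i$ are independent with finite support. The optimal anonymous independent reward scheme (AIRS) is computed from both $c$ and the type distribution, and it meets the budget only in expectation. We show that a large platform does not need to know $c$. Given the pooled type distribution and a quality cap $M$, we construct an anonymous scheme with rank-dependent piece rates that never exceeds the budget. For every $c$, Bayes-Nash equilibria exist, and each of them comes within $50M\sqrt{n\ln n}$ of the best AIRS with qualities at most $M$. Next, we give a scheme that knows only $c$ and comes within $3M$ of the same benchmark, up to an arbitrarily small further loss. Lastly, if the platform knows neither, the best ratio that can be guaranteed in all equilibria of large markets is $\frac12$, and the proportional scheme attains it.
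\end{abstract}

\section{Introduction}

Platforms for user-generated content pay their creators out of a fixed budget. A platform sees the quality of what is posted, but not how hard it was to produce. The difficulty varies from one kind of content to another, and it changes whenever creators get new tools. A reward rule that is tuned to one production technology may work badly for the next.

\citet{chen2022} study the design of such rules when an agent of type $\theta$ pays $\theta c(x)$ for quality $x$. One may think of $c(x)$ as the hours that the content takes and of $\theta$ as the value of the agent's time. The function $c$ is convex, and the types are private, independent and finitely supported. The goal is to maximize the expected total quality, called the \emph{gross product}. They compute the optimal \emph{anonymous independent reward scheme} (AIRS), in which every agent is paid the same function of her own quality. For identically distributed types, no other scheme does better. However, the optimal AIRS depends on both $c$ and the type distribution. It also meets the budget only in expectation and needs ties to be broken in the platform's favor. The \emph{proportional scheme}, which splits the budget in proportion to quality, needs no information and never overspends, but it can be far from optimal.

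In this paper, we ask what the platform has to know in order to match the optimal AIRS in this model. The platform observes qualities only, it may never exceed its budget, and it is judged by the worst Bayes-Nash equilibrium. The benchmark $\OPT_M$ is the best gross product of an AIRS that is designed with full knowledge of the model and induces qualities at most $M$. It equals the unrestricted optimum once $M$ is at least the top quality under the optimal AIRS. Table~\ref{tab} gives the answer. In a large market, where $\OPT_M$ is of order $nM$, \emph{either half of the model is enough, and knowing neither costs a factor of exactly two}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
The scheme is given & Gross product in every equilibrium & Theorem\\
\midrule
Pooled type distribution, $M$ & $\ge \OPT_M-50M\sqrt{n\ln n}$ & \ref{thm:main}\\
Cost function $c$ & $\ge (1-2\epsilon)\OPT_M-3M-\epsilon$ & \ref{thm:prior}\\
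Neither & $\ge \frac12\OPT_M-2M$, and $\frac12$ is optimal & \ref{thm:lower}, \ref{thm:prop}\\
\bottomrule
\end{tabular}
\caption{Guarantees for $n$ agents with costs $\theta^ic(x)$, convex $c$, and independent finitely supported types. The priors need not be identical or regular, and $\epsilon\in(0,1)$ is arbitrary.}\label{tab}
\end{table}

Our main result is the first row. It rests on the following observation. For smooth $c$, the optimal AIRS asks each active type $\theta$ for the quality $x$ with $\psi(\theta)c'(x)=\mu$. Here $\psi$ is the ironed virtual cost and $\mu$ is a multiplier for the budget. The agent's marginal cost at this quality is $\mu\theta/\psi(\theta)$, which involves $c$ only through the number $\mu$. An agent's rank should reveal her type, and dividing the budget should set $\mu$. This suggests a proportional scheme in which each unit of quality is weighted according to how many agents reach it.

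Several things can go wrong with this idea. Agents may pool at a poor quality. Ranks are noisy, and the price produced by dividing the budget is correlated with them. With different priors, an equilibrium need not order the agents by type. In Section~\ref{sec:bonus} we remove pooling with a small rank bonus. In Section~\ref{sec:scheme} we define the scheme, using smoothed weights that are concentrated near the ends of the ironed intervals. In Section~\ref{sec:analysis} we show that every equilibrium is approximately ordered by type and yields a dual certificate of its own near-optimality. For identically distributed types and a fixed budget per agent, the scheme is asymptotically optimal among \emph{all} reward schemes, simultaneously for every convex $c$. We also show that a sample of types can replace the distribution.

Section~\ref{sec:prior} treats the complementary case in which only $c$ is known. Section~\ref{sec:lower} proves the barrier at $\frac12$. Section~\ref{sec:compare} bounds the proportional scheme in the Bayesian setting and shows that no fixed AIRS guarantees a constant ratio when $c$ is unknown. Chen et al.\ ask whether reward schemes benefit from rank information. Our results give one sense in which they do: ranks can replace knowledge of the cost function.

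\subsection{Related Work}

The closest work is that of \citet{chen2022}, whose model and benchmark we use, and that of \citet{anagnostides2026}. The latter study budget-feasible payment rules that know nothing about costs. For binary actions in large markets, they obtain half of the full-information optimum and prove that no deterministic rule of this kind does better. The last row of Table~\ref{tab} is the counterpart of their result for continuous qualities, Bayesian agents and the weaker AIRS benchmark. The first two rows identify information that removes this barrier.

In robust contract theory, \citet{garrett2014} and \citet{carroll2015} find worst-case optimal contracts for an unknown technology, and \citet{bergemann2025} find optimal competitive ratios for procurement without a prior. These papers have a single agent. We use competition among many agents to approach the informed optimum on every instance. Our lower bound follows Carroll's idea of changing the technology while preserving a best response. In contest design, optimal rank-order prizes generally depend on the cost function~\cite{moldovanu2001,olszewski2020}.

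Mechanisms that ask for reports can learn the missing information from the agents~\cite{segal2003,caillaud2005}. This includes budget-feasible procurement in large markets~\cite{anari2014,rubinstein2023}. A reward scheme receives no reports, and it pays after all costs are sunk.

We borrow several tools. Ironing is due to \citet{mussa1978} and \citet{myerson1981}, and pricing each increment of quality separately is the demand-profile method~\cite{wilson1993}. Scores built from rank-dependent piece rates appear in the backward rewarding mechanisms of \citet{yao2023}, whose aim is user welfare in a recommender system. Quota mechanisms~\cite{jackson2007} also use a known type distribution in place of other information. Section~\ref{sec:prior} combines serial cost sharing~\cite{moulin1992} with the view of virtual values as marginal revenues~\cite{bulow1989}, and its guarantee is in the spirit of \citet{bulow1996}.

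\section{Preliminaries}

There are $n\ge2$ agents and a budget $B>0$. Agent $i$ has a private type $\theta^i>0$, written $h(t^i)$ in~\cite{chen2022}. The types are independent and have finite support. Let $\theta_1<\dots<\theta_m$ be the values that occur with positive probability, and let
\[
S_k=\sum_{i}\Pr[\theta^i\le\theta_k].
\]
We call the list $(\theta_k,S_k)_{k\in[m]}$ the \emph{pooled type distribution}. Agent $i$ chooses a quality $x^i\ge0$ at cost $\theta^ic(x^i)$. The function $c$ is convex and strictly increasing with $c(0)=0$, and $c'$ is its right derivative. An \emph{instance} consists of $c$ and the priors. These assumptions hold throughout the paper.

A reward scheme is a measurable map $R:\mathbb{R}^n_{\ge0}\to\mathbb{R}^n_{\ge0}$, and agent $i$'s utility is $R_i(\bm x)-\theta^ic(x^i)$. An \emph{equilibrium} is a Bayes-Nash equilibrium, possibly mixed and asymmetric. Thus the agents know the instance even when the platform does not.

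\begin{definition}
A scheme is \emph{anonymous} if permuting the qualities permutes the rewards. It is \emph{monotone} if each $R_i$ is nondecreasing in $x^i$. It is \emph{budget feasible} if $\sum_iR_i(\bm x)\le B$ for every $\bm x$. It is an \emph{AIRS} if each $R_i$ is the same function of $x^i$ alone.
\end{definition}

Let $N(s)=|\{i:x^i>s\}|$. In an equilibrium, let $\nu$ be the sum of the distributions of $x^1,\dots,x^n$, and let $\nu_k$ be the part of $\nu$ that comes from types at most $\theta_k$. The measure $\nu_k$ has mass $S_k$, and $\nu_k$-almost every point is a best response of some agent with such a type. We write
\[
q(s)=\E[N(s)]=\nu((s,\infty)),\qquad X=\sum_i\E[x^i]=\int_0^\infty q(s)\,ds .
\]
Thus $X$ is the gross product.

The benchmark $\OPT_M$ is the value of the following problem.
\begin{align}\label{P}\tag{P}
\begin{aligned}
\max\quad&\sum_{k\in[m]}S_k(x_k-x_{k+1}),\\
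\text{s.t.}\quad&\sum_{k\in[m]}\theta_kS_k\bigl(c(x_k)-c(x_{k+1})\bigr)\le B,\\
&M\ge x_1\ge\dots\ge x_m\ge x_{m+1}=0 .
\end{aligned}
\end{align}
We use two facts from \cite[Lemmas 1--3 and Theorem 1]{chen2022}. First, $\OPT_\infty$ is the largest gross product of an AIRS with expected spending at most $B$, when the platform selects the best responses. Second, if $x_k$ is a best response of type $\theta_k$ to an AIRS for each $k$, then the $x_k$ are nonincreasing, and the expected spending is at least the left side of the budget constraint in~\eqref{P}.

That left side is a positive combination of the numbers $c(x_k)$. Hence \eqref{P} is a convex program. Moreover, multiplying all $x_k$ by $\lambda\le1$ multiplies the objective by $\lambda$ and the spending by at most $\lambda$.

Our guarantees come from weak duality. For $a\ge0$, define
\[
\pi(a)=\max\Bigl\{0,\ \max_{k\in[m]}S_k(1-a\theta_k)\Bigr\}.
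\]

\begin{lemma}\label{lem:dual}
For all $\mu>0$ and $\lambda\in(0,1]$, we have $\lambda\OPT_M\le \lambda B/\mu+\int_0^M\pi(c'(s)/\mu)\,ds$.
\end{lemma}
\begin{proof}
Let $(x_k)$ be an optimal solution of \eqref{P} multiplied by $\lambda$. Then
\[
\lambda\OPT_M-\frac{\lambda B}{\mu}\le\sum_k\int_{x_{k+1}}^{x_k}S_k\Bigl(1-\frac{\theta_kc'(s)}{\mu}\Bigr)ds\le\int_0^M\pi(c'(s)/\mu)\,ds.\qedhere
\]
\end{proof}

\section{The Rank Bonus}\label{sec:bonus}

Both of our schemes have the form
\begin{equation}\label{eq:bonus}
R_i(\bm x)=Q_i(\bm x)+\beta\sum_{j\ne i}\Bigl(\one[x^i>x^j]+\tfrac12\one[x^i=x^j]\Bigr),
\end{equation}
where $\beta>0$ and $Q_i$ is nonnegative, bounded and continuous. We call $Q_i$ the \emph{base reward} and the second term the \emph{rank bonus}. The bonuses sum to $\beta\binom n2$ at every profile.

We first show that equilibria exist. The argument is the standard one for games whose total payoff is continuous~\cite{dasgupta1986}.

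\begin{lemma}\label{lem:exist}
A scheme of the form \eqref{eq:bonus} has an equilibrium in every instance.
\end{lemma}
\begin{proof}
Choose $\bar x$ such that $\theta_1c(\bar x)$ exceeds every reward. Restrict qualities to finite grids in $[0,\bar x]$ with mesh tending to zero, and take an equilibrium of each finite game. Along a subsequence, the strategy of each type $\theta$ of each agent $i$ converges weakly, and its utility converges to some $U_{i,\theta}$. Let $u_{i,\theta}(x)$ be the utility of quality $x$ against the limit strategies.

Suppose that $x\le\bar x$ is not an atom of any limit strategy. Then the utilities of grid points tending to $x$ tend to $u_{i,\theta}(x)$, so $u_{i,\theta}(x)\le U_{i,\theta}$. Every $x<\bar x$ is a limit from the right of such points. The bonus is nondecreasing and the other terms are continuous, so the inequality holds for all $x<\bar x$. It also holds for $x\ge\bar x$, since these qualities are worse than $0$.

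The sum of all rewards is continuous in $\bm x$. Hence the probability-weighted sum of the $U_{i,\theta}$ equals the total expected utility under the limit strategies. No type gets more than $U_{i,\theta}$, so every type gets exactly $U_{i,\theta}$. The limit strategies are therefore best responses.
\end{proof}

The purpose of the bonus is part (b) of the next lemma. For each $k$, it provides an agent of type at most $\theta_k$ who ranks below almost all other agents of such types.

\begin{lemma}\label{lem:ties}
In every equilibrium of a scheme of the form \eqref{eq:bonus}:
\begin{enumerate}
\item[(a)] Every atom of $\nu$ has mass at most $1$.
\item[(b)] For each $k$, some agent with a type at most $\theta_k$ has a best response $r$ with $q(r)\ge S_k-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that two agents $i\ne j$ both have an atom at $x$. By moving slightly above $x$, agent $i$ gains at least $\frac\beta2\Pr[x^j=x]$ in bonus, while her base reward and cost change arbitrarily little. This is a contradiction, which proves (a).

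For (b), let $r_0$ be the least point of the support of $\nu_k$. If $r_0$ is an atom of $\nu_k$, take $r=r_0$ and use (a). Otherwise take a best response $r$ of a type at most $\theta_k$ so close to $r_0$ that $\nu_k([r_0,r])\le1$.
\end{proof}

\section{The Rank-Weighted Scheme}\label{sec:scheme}

In this section the platform knows $n$, $B$ and the pooled type distribution, and it fixes a cap $M>0$. It does not know $c$.

Let $C:[0,n]\to\mathbb R$ be the lower convex hull of $(0,0)$ and the points $(S_k,\theta_kS_k)$. Let $V$ be the set of $k\in[m]$ whose point is a vertex of the hull. For $k\in V$, let $\psi_k$ be the slope of the edge that ends at this vertex, and put
\[
\omega_k=\theta_k/\psi_k .
\]
Since $C$ is convex and $C(0)=0$, we have $\omega_k\in(0,1]$. These numbers do not change when all types are multiplied by a constant, so only relative types matter.

\begin{lemma}\label{lem:hull}
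If $\pi(a)>0$, there is $k\in V$ such that $\pi(a)=S_k(1-a\theta_k)$, $a\theta_k\le\omega_k$, and $S_l(1-\omega_l)\ge\pi(a)$ for all $l\in V$ with $l>k$.
\end{lemma}
\begin{proof}
We have $\pi(a)=\max_{z\in[0,n]}(z-aC(z))$. The function being maximized is concave, with slopes $1-a\psi_k$. So the maximum is attained at $S_k$ for the last $k\in V$ with $a\psi_k\le1$. This gives the first two claims. For $l>k$ we have $1/\psi_l<a$. Since $\pi$ is nonincreasing, $\pi(a)\le\pi(1/\psi_l)=S_l(1-\omega_l)$.
\end{proof}

Set
\[
\delta=\sqrt{\frac{\ln n}{n}},\qquad \Delta=\delta n,\qquad I_k=[S_k-6\Delta,\ S_k-3\Delta].
\]
A unit of quality that is supplied by $z$ agents receives the weight
\begin{equation}\label{eq:w}
w(z)=20\delta+\max_{k\in V}\ \omega_k\,e^{-\delta\,\dist(z,I_k)}.
\end{equation}
We also write $\Omega(z)=(z+\Delta)w(z)$.

\begin{definition}[Rank-Weighted Scheme]
The score of agent $i$ and the normalizer are
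\[
\sigma_i=\int_0^{\min\{x^i,M\}}w(N(s))\,ds,\qquad T=\int_0^M\Omega(N(s))\,ds .
\]
The scheme pays the base reward $Q_i=(1-\delta)B\,\sigma_i/T$ and rank bonuses that sum to $\delta B$.
\end{definition}

The scheme is anonymous. It is budget feasible because $\sum_i\sigma_i\le T$. The base reward is continuous because $\sigma_i$ and $T$ are continuous and $T\ge20\delta\Delta M$. Once $w$ is tabulated, all rewards are found by sorting the qualities and taking partial sums.

To check monotonicity, fix the other qualities and let agent $i$ produce $s<M$. Let $z$ be the number of other agents above $s$. The right derivatives of $\sigma_i$ and $T$ with respect to $s$ are $w(z+1)$ and $\Omega(z+1)-\Omega(z)$. Hence
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\frac{\sigma_i}{T}=\frac{w(z+1)}{T}\Bigl(1-\alpha+\alpha\frac{\Omega(z)}{\Omega(z+1)}\Bigr),\qquad \alpha=\frac{(z+1+\Delta)\sigma_i}{T}.
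\end{equation}
Since $N(t)\ge z+1$ for all $t<s$, we have $\alpha\in[0,1]$. The derivative is therefore positive.

\section{Equilibrium Characterization and Guarantee}\label{sec:analysis}

\subsection{Equilibrium Characterization}

Fix an instance and an equilibrium of the rank-weighted scheme. In this subsection we assume $\delta\le1/50$. This implies
\[
\Delta\ge1/\delta\ge50,\qquad 20\delta\le w\le1.4,\qquad e^{15\delta}\le1+18\delta .
\]
The normalizer $T$ is random and is correlated with the ranks. We absorb it into the probability measure by defining
\[
\tE[Z]=\frac{\E[Z/T]}{\E[1/T]},\qquad \mu=(1-\delta)B\,\E[1/T],\qquad W(s)=\tE[w(N(s))].
\]
The number $\mu$ will be the dual variable in Lemma~\ref{lem:dual}. We first show that all agents face nearly the same piece rate $\mu W(s)$.

\begin{lemma}\label{lem:rate}
Agent $i$'s expected base reward for quality $x$ is $\int_0^{\min\{x,M\}}p_i(s)\,ds$, where $p_i$ is right-continuous and
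$e^{-5\delta}\mu W(s)\le p_i(s)\le e^{5\delta}\mu W(s)$.
\end{lemma}
\begin{proof}
When $z\ge0$ changes by one, $w(z)$ changes by a factor of at most $e^\delta$. Since $1/\Delta\le\delta$, $\Omega(z)$ changes by a factor of at most $e^{2\delta}$. So the bracket in \eqref{eq:deriv} lies in $[e^{-2\delta},e^{2\delta}]$.

Now replace agent $i$'s quality $s$ by her equilibrium quality. Each $N(t)$ changes by at most one, so $T$ changes by a factor of at most $e^{2\delta}$. At the new profile, $N(s)\in\{z,z+1\}$. Hence \eqref{eq:deriv} is within a factor $e^{5\delta}$ of the equilibrium value of $w(N(s))/T$. It is also bounded and right-continuous in $s$. Taking expectations proves the lemma.
\end{proof}

The next lemma turns the piece rate into a lower bound on the unknown marginal cost.

\begin{lemma}\label{lem:key}
If $0\le s<M$ and $q(s)<S_k-\Delta$, then $\mu W(s)\le e^{15\delta}\theta_kc'(s)$.
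\end{lemma}
\begin{proof}
First suppose that $s$ is a best response of some agent $j$ with type $\theta$. She does not gain by raising her quality slightly, and doing so cannot lower her bonus. So $p_j(s)\le\theta c'(s)$. By Lemma~\ref{lem:rate}, it suffices to show that $\theta\le e^{10\delta}\theta_k$.

Take the agent $i$ and the best response $r$ from Lemma~\ref{lem:ties}(b). Since $q(r)>q(s)$, we have $r<s$. By Lemma~\ref{lem:ties}(a),
\[
d:=\nu((r,s))\ge q(r)-q(s)-1\ge\Delta-2 .
\]
Moving from $r$ to $s$ raises any agent's expected bonus by at least $\beta(d-1)$, since she accounts for at most $1$ of the mass $d$. It raises the bonus by at most $\beta(d+1)$, since each endpoint adds at most half an atom. Moreover,
\[
\frac{d+1}{d-1}\le1+\frac{2}{\Delta-3}\le e^{10\delta}.
\]
Let $G_i$ and $G_j$ be the increases in the two agents' total expected rewards from this move. The last bound and Lemma~\ref{lem:rate} give $G_j\le e^{10\delta}G_i$. Agent $j$ weakly prefers $s$ and agent $i$ weakly prefers $r$, so
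\[
\theta\,(c(s)-c(r))\le G_j\le e^{10\delta}G_i\le e^{10\delta}\theta_k\,(c(s)-c(r)).
\]
Thus $\theta\le e^{10\delta}\theta_k$.

Now let $s$ be arbitrary. Since $\nu([0,s])=n-q(s)>0$, there are best responses $t\le s$ with $\nu((t,s])$ arbitrarily small. When this mass is small enough, $q(t)<S_k-\Delta$, and so
\[
\mu W(t)\le e^{15\delta}\theta_kc'(t)\le e^{15\delta}\theta_kc'(s).
\]
Finally, $\Pr[N(t)\ne N(s)]\le\nu((t,s])$ and $w/T$ is bounded, so $W(t)$ tends to $W(s)$.
\end{proof}

We can now compare the equilibrium with the dual bound, one quality level at a time.

\begin{lemma}\label{lem:layer}
For every $s\in[0,M)$, we have $q(s)-\tE[\Omega(N(s))]\ge\pi(c'(s)/\mu)-32\Delta$.
\end{lemma}
\begin{proof}
Call an outcome \emph{typical at $t$} if $|N(t)-q(t)|\le\Delta$. The qualities are independent, so by Hoeffding's inequality an outcome is atypical at a given $t$ with probability at most $2e^{-2\Delta^2/n}=2/n^2$. Since $20\delta\Delta M\le T\le1.4(n+\Delta)M$, the measure defining $\tE$ has density at most $n/2$. Under that measure, an outcome is therefore atypical at $t$ with probability at most $1/n$.

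Write $N,q,W$ for the values at $s$, and let $a=c'(s)/\mu$. Separating typical and atypical outcomes gives
\[
\tE[\Omega(N)]\le(q+2\Delta)W+1.4\le qW+3\Delta .
\]
It remains to prove
\begin{equation}\label{eq:goal}
q(1-W)\ge\pi(a)-29\Delta .
\end{equation}
If $\pi(a)=0$, this follows from $W\le1+20\delta$. Otherwise take $k$ from Lemma~\ref{lem:hull}, so that $a\theta_k\le\omega_k\le1$. There are three cases.

\emph{Case 1: $q\ge S_k-\Delta$.} Let $u=w(N)-20\delta\in[0,1]$. Consider an outcome that is typical at $s$, and let $l$ attain the maximum in \eqref{eq:w} for $z=N$. If $\dist(N,I_l)\ge\Delta$, then $u\le e^{-\delta\Delta}=1/n$, and
\[
q(1-u)\ge S_k-\Delta-1\ge\pi(a)-8\Delta .
\]
Otherwise $S_l-7\Delta<N<S_l-2\Delta$. Since $N\ge S_k-2\Delta$, this forces $l>k$. It also gives $q>S_l-8\Delta$. By Lemma~\ref{lem:hull},
\[
q(1-u)\ge q(1-\omega_l)\ge S_l(1-\omega_l)-8\Delta\ge\pi(a)-8\Delta .
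\]
For atypical outcomes we use $q(1-u)\ge0\ge\pi(a)-n$. Averaging gives $q(1-W)\ge\pi(a)-8\Delta-1-20\Delta$, which implies \eqref{eq:goal}.

\emph{Case 2: $S_k-5\Delta\le q<S_k-\Delta$.} Lemma~\ref{lem:key} gives $W\le e^{15\delta}a\theta_k\le a\theta_k+18\delta$. Hence
\[
q(1-W)\ge q(1-a\theta_k)-18\Delta\ge\pi(a)-23\Delta .
\]

\emph{Case 3: $q<S_k-5\Delta$.} We show that this cannot happen. Let $t\ge0$ be the least level with $q(t)\le S_k-4\Delta$. Then $t\le s$, and $q(t)\ge S_k-4\Delta-1$ by Lemma~\ref{lem:ties}(a). So $N(t)\in I_k$ in every outcome that is typical at $t$, and
\[
W(t)\ge20\delta+\omega_k(1-1/n)\ge\omega_k+19\delta .
\]
On the other hand, Lemma~\ref{lem:key} and $c'(t)\le c'(s)$ give $W(t)\le e^{15\delta}a\theta_k\le\omega_k+18\delta$. This is a contradiction.
\end{proof}

\subsection{The Guarantee}

We now come to the main result.

\begin{theorem}\label{thm:main}
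The rank-weighted scheme depends only on $n$, $B$, $M$ and the pooled type distribution. It is anonymous, monotone and budget feasible. For every convex, strictly increasing $c$ with $c(0)=0$, and all independent finitely supported priors with that pooled distribution, it has an equilibrium, and every equilibrium satisfies
\[
X\ge\OPT_M-50M\sqrt{n\ln n}.
\]
\end{theorem}
\begin{proof}
The properties of the scheme were checked in Section~\ref{sec:scheme}, and existence follows from Lemma~\ref{lem:exist}. Note that $\OPT_M\le nM$. If $\delta>1/50$, the bound is trivial. Otherwise we integrate Lemma~\ref{lem:layer} over $[0,M)$ and get
\[
X\ge\tE[T]+\int_0^M\pi(c'(s)/\mu)\,ds-32\Delta M .
\]
By definition, $\tE[T]=1/\E[1/T]=(1-\delta)B/\mu$. Lemma~\ref{lem:dual} with $\lambda=1-\delta$ now yields
\[
X\ge(1-\delta)\OPT_M-32\Delta M\ge\OPT_M-33\Delta M.\qedhere
\]
\end{proof}

The loss does not depend on the number of types, their range, the budget, or the curvature of $c$. We have not optimized the constant, and the bound is informative only when $n$ is at least in the tens of thousands. Letting the cap grow slowly removes it from the benchmark.

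\begin{corollary}\label{cor:iid}
Fix a finitely supported prior shared by all agents and a number $b>0$. Let $B=bn$ and $M=\ln n$. For every fixed $c$ as in Theorem~\ref{thm:main}, as $n\to\infty$, the worst equilibrium of the rank-weighted scheme achieves a $1-o(1)$ fraction of the best equilibrium gross product of any scheme with expected spending at most $B$. The competing scheme may know $c$ and need not be anonymous.
\end{corollary}
\begin{proof}
In an equilibrium of any scheme, each agent best responds to her expected reward as a function of her own quality. This function is an AIRS for the one-agent instance. Let $\phi(y)$ be the value of \eqref{P} for one agent with budget $y$ and no cap. Since $\phi$ is concave and nondecreasing, the gross product is at most $n\phi(b)=\OPT_\infty$. The optimal solutions of the uncapped problem do not depend on $n$, so $\OPT_M=n\phi(b)$ for large $n$. Finally, $\phi(b)>0$, and the loss in Theorem~\ref{thm:main} is $o(n)$.
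\end{proof}

The type distribution need not be known exactly. Let $S(p)=\sum_i\Pr[\theta^i\le p]$.

\begin{corollary}\label{cor:sample}
Suppose that the scheme is built from a nonzero, nondecreasing, right-continuous step function $\hat S\ge0$ with finitely many steps, where $S-\Gamma\le\hat S\le S$. Then Theorem~\ref{thm:main} holds with an additional loss of $\Gamma M$.
\end{corollary}
\begin{proof}
Let $(\hat\theta_k,\hat S_k)$ list the steps of $\hat S$, and define $\hat\pi$ from this list. Lemma~\ref{lem:key} holds for each pair $(\hat\theta_k,\hat S_k)$, as we can apply it to the largest true type that is at most $\hat\theta_k$. The proof of Lemma~\ref{lem:layer} uses no other link between the list and the priors, so that lemma holds with $\hat\pi$ in place of $\pi$. It remains to note that $\hat\pi\ge\pi-\Gamma$.
\end{proof}

For example, let $\hat F$ be the empirical distribution function of $K$ independent samples from $S/n$, and take $\hat S=n\max\{\hat F-\epsilon,0\}$ with $\epsilon\in(0,1)$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart1990}, the corollary applies with $\Gamma=2\epsilon n$ with probability at least $1-2e^{-2K\epsilon^2}$.

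\section{The Prior-Free Scheme}\label{sec:prior}

We now suppose that the platform knows $c$ but nothing about the priors. Call $y^i=c(x^i)$ the \emph{effort} of agent $i$. Fix $\epsilon\in(0,1)$ and let
\[
g(y)=\frac1\epsilon\int_{1-\epsilon}^1c^{-1}(ty)\,dt .
\]
This function is concave, increasing and continuously differentiable on $(0,\infty)$, and $(1-\epsilon)c^{-1}\le g\le c^{-1}$. Put $\gamma_j=g'(y^j)$ and $\kappa_j=y^j\gamma_j$. When $y^j=0$, we take $\gamma_j=g'(0+)$, which may be infinite, and $\kappa_j=0$. Let $H(s)=|\{j:y^j>s\}|$.

\begin{definition}[Serial Scheme]
The scheme pays rank bonuses that sum to $\epsilon B$ and the base reward
\[
Q_i=\frac{(1-\epsilon)B}{\epsilon+\sum_{j\ne i}\kappa_j}\int_0^{y^i}\frac{1}{H(s)}\sum_{j\ne i:\,y^j>s}\gamma_j\ ds .
\]
\end{definition}

The idea is again to use the condition $\psi(\theta)c'(x)=\mu$. It says that $\gamma_j$ should be proportional to agent $j$'s virtual cost. A type is the average virtual cost of the types more efficient than it, so each unit of effort is paid roughly that average.

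\begin{lemma}\label{lem:serial}
The serial scheme is anonymous, monotone and budget feasible, and its base reward is continuous.
\end{lemma}
\begin{proof}
Anonymity is clear. For $s<y^i$, the integrand depends only on the other agents, which gives monotonicity. For $y^j>0$, let
\[
a_{ij}=\frac1{y^j}\int_0^{\min\{y^i,y^j\}}\frac{ds}{H(s)} .
\]
Then $\sum_ia_{ij}=1$. Since $1/H$ is nondecreasing, $a_{ij}\le a_{ii}$ whenever $y^i>0$. Omitting terms with $y^j=0$, we get
\[
\frac{Q_i}{(1-\epsilon)B}=\frac{\sum_{j\ne i}\kappa_ja_{ij}}{\epsilon+\sum_{j\ne i}\kappa_j}\le\frac{\sum_j\kappa_ja_{ij}}{\epsilon+\sum_j\kappa_j}.
\]
The right sides sum to at most $1$. Finally, $a_{ij}\in[0,1]$ is continuous where $y^j>0$, and $\kappa_j\le g(y^j)$ tends to $0$ with $y^j$. So $Q_i$ is continuous.
\end{proof}

\begin{theorem}\label{thm:prior}
The serial scheme depends only on $n$, $B$, $\epsilon$ and $c$. For all independent finitely supported priors it has an equilibrium, and every equilibrium satisfies
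\[
X\ge(1-2\epsilon)\OPT_M-3M-\epsilon\qquad\text{for all }M>0 .
\]
\end{theorem}
\begin{proof}
Existence follows from Lemmas~\ref{lem:exist} and~\ref{lem:serial}. Fix an equilibrium and define
\[
\tau=\epsilon+\sum_j\E[\kappa_j],\qquad\lambda=\frac{\tau}{(1-\epsilon)B},\qquad\Pi(v)=\sum_j\E[(v-\gamma_j)_+].
\]
We claim that for all $k$ and $v>0$,
\begin{equation}\label{eq:Pi}
\Pi(v)\ge S_k(v-\lambda\theta_k)-3v .
\end{equation}
Take the agent $i$ and the best response $r$ from Lemma~\ref{lem:ties}(b). Let
\[
J=\sum_{j\ne i}\one[x^j>r],\qquad Z=\sum_{j\ne i}\one[x^j>r]\min\{\gamma_j/v,1\},\qquad D=\epsilon+\sum_{j\ne i}\kappa_j .
\]
Put $z=\E[Z]$ and $d=\E[J]+2\ge q(r)+1\ge S_k$. Agent $i$ does not gain from slightly more effort, so Fatou's lemma gives
\[
\theta_k\ge(1-\epsilon)Bv\,\E\Bigl[\frac{Z}{(1+J)D}\Bigr].
\]
The summands of $Z$ lie in $[0,1]$, and terms that belong to different agents are independent. Hence $\E[Z(1+J)]\le zd$ and $\E[ZD]\le(z+1)\tau$. By H\"older's inequality,
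\begin{equation}\label{eq:holder}
\E[Z]^3\le\E\Bigl[\frac{Z}{(1+J)D}\Bigr]\,\E[Z(1+J)]\,\E[ZD].
\end{equation}
It follows that $\lambda\theta_kd\ge vz^2/(z+1)\ge v(z-1)$. Therefore
\[
\Pi(v)\ge v(\E[J]-z)\ge d(v-\lambda\theta_k)-3v .
\]
This implies \eqref{eq:Pi} when $v\ge\lambda\theta_k$. Otherwise \eqref{eq:Pi} holds because $\Pi\ge0$.

Let $(x_k)$ solve \eqref{P} and put $y_k=(1-\epsilon)c(x_k)$. Then $(1-\epsilon)^2x_k\le g(y_k)\le M$ and $\sum_k\theta_kS_k(y_k-y_{k+1})\le(1-\epsilon)B$. Apply \eqref{eq:Pi} with $v=g'(u)$ for $u\in(y_{k+1},y_k)$, integrate, and sum over $k$. This gives
\[
\int_0^\infty\Pi(g'(u))\,du\ge(1-\epsilon)^2\OPT_M-\tau-3M .
\]
Since $g'$ is nonincreasing, the left side equals $\sum_j\E[g(y^j)-\kappa_j]$, which is at most $X-\tau+\epsilon$.
\end{proof}

A loss of order $M$ is unavoidable for budget feasible schemes, even when the instance is known. Let $c(x)=x$ and $B=M=1$. Give each agent type $1$ with probability $1/n$ and a large type $\bar\theta$ otherwise. Then $\OPT_1\ge1$. In equilibrium, each type's expected reward covers its expected cost, so $X\le1-(1-1/n)^n+1/\bar\theta\le3/4+1/\bar\theta$.

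\section{Impossibility}\label{sec:lower}

We next show that some knowledge is necessary. The hard instances have $M=1$ and a benchmark that is linear in $n$. On them the additive losses in Theorems~\ref{thm:main} and~\ref{thm:prior} are negligible for large $n$.

\begin{theorem}\label{thm:lower}
Let $L\ge6$ be an integer, $b=(2L)^{-L}$ and $B=bn$. Consider any fixed budget feasible scheme, anonymous or not, that has an equilibrium in every instance. There are an instance and an equilibrium with
\[
\OPT_1\ge(1-5/L)\max\{B,2X\}.
\]
\end{theorem}

The idea is to start from one equilibrium and make most of its output nearly free to produce, without changing anyone's best response.

\begin{proof}
Start from the instance in which all types are $1$ and the cost $c_0$ has slope $1$ on $[0,1)$ and slope $L$ on $[1,\infty)$. Fix an equilibrium. Expected rewards cover expected costs, so $\int_0^\infty q(s)c_0'(s)\,ds\le B$. Hence $X\le B$, $\int_1^\infty q\le B/L$, and $sq(s)\le B$ for all $s$.

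We first choose an interval in which there is room for more output. The $L$ intervals $[\ell/L,2\ell)$ with $\ell\in\{(2L)^{-1},\dots,(2L)^{-L}\}$ are disjoint. Choose $\ell$ so that $\int_{\ell/L}^{2\ell}q\le B/L$. Let $a\ge0$ be the least level with $q(a)\le B/\ell$. Then $a\le\ell$ and $A:=\nu([a,\infty))\ge B/\ell$, where for $a=0$ we use $n\ge B/\ell$. Put $a'=a+B/A\le2\ell<1$. Splitting the integral at $\ell/L$ gives
\[
\int_a^{a'}q\le\frac B\ell\cdot\frac\ell L+\frac BL=\frac{2B}L .
\]

Next we build the new instance. Partition $[0,\infty)$ into finitely many intervals $K_0,K_1,\dots$, closed on the left and numbered from left to right. Two of them are $[a,a')$ and $[1,\infty)$, and the others have length at most $b/L$. Let $c$ have slope $L^dc_0'$ on $K_d$, so that $c$ is convex. Give agent $i$ the type $L^{-d}$ with probability $\Pr[x^i\in K_d]$. Let this type play her old strategy conditioned on $K_d$.

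The distribution of each agent's quality is unchanged. The function $L^{-d}c-c_0$ is nonincreasing to the left of $K_d$, constant on $K_d$, and nondecreasing to the right. So an old best response in $K_d$ is a best response of type $L^{-d}$. We thus have an equilibrium of the new instance with the same gross product $X$.

Finally, consider the AIRS that pays $0$ at quality $0$ and has slope $1$ on $[a,a')$, slope $1/L$ on the rest of $[0,1)$, and slope $0$ afterwards. The marginal cost of type $L^{-d}$ is at most $1/L$ to the left of $K_d$, at least $1$ on $K_d$, and at least $L$ to the right. So the left end of $K_d$ is a best response. If $K_d=[a,a')$, the marginal cost on $K_d$ is exactly $1$, and we select the best response $a'$ instead. All selected qualities are at most $1$.

The levels in $[a,a')$ now yield the output $A(a'-a)=B$ and cost the platform $B$. The other levels cost at most $X/L$. They yield at least $X-4B/L$, since we remove at most $2B/L$ on $[a,a')$, at most $B/L$ above $1$, and at most $nb/L=B/L$ by rounding down. Scaling the qualities to meet the budget in \eqref{P} gives
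\[
\OPT_1\ge\frac{B+X-4B/L}{1+1/L}\ge(1-5/L)(B+X).
\]
The theorem follows because $X\le B$.
\end{proof}

\section{Comparison with Other Schemes}\label{sec:compare}

The proportional scheme pays $Bx^i/\sum_jx^j$, and it pays nothing if all qualities are zero. It has an equilibrium for finitely many types and continuous, strictly increasing convex costs~\cite{einy2015}. So Theorem~\ref{thm:lower} applies to it. Chen et al.\ analyze this scheme under full information and show that its ratio can be arbitrarily small. The next theorem covers all Bayes-Nash equilibria. It shows that the ratio $\frac12$ is attained whenever the top quality is small compared with the benchmark.

\begin{theorem}\label{thm:prop}
In every instance, every equilibrium of the proportional scheme satisfies $X\ge\frac12\OPT_M-2M$ for all $M>0$.
\end{theorem}
\begin{proof}
The all-zero profile is not an equilibrium, so $X>0$. Let $\mu=B/X$. By Lemma~\ref{lem:dual} with $\lambda=1$, it suffices to show that for all $s$ and $k$,
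\[
S_k\bigl(1-\theta_kc'(s)/\mu\bigr)\le q(s)+4 .
\]
This is clear if $q(s)\ge S_k$. Otherwise $\nu_k([0,s])>0$. So some agent $i$ with a type at most $\theta_k$ has a best response $r\le s$ with $\nu_k([0,r))\le1$. Let $J$ count the other agents with quality at least $r$. Put $d=\E[J]+2\ge S_k$ and $Y=\sum_{j\ne i}x^j\ge rJ$. If $r=0$, then $Y>0$ almost surely, since otherwise a tiny positive quality would be better. Agent $i$ does not gain by raising her quality, so
\[
\theta_kc'(s)\ge B\,\E\Bigl[\frac{Y}{(r+Y)^2}\Bigr]\ge B\,\E\Bigl[\frac{J}{(1+J)(r+Y)}\Bigr].
\]
By independence, $\E[J(1+J)]\le(d-2)d$ and $\E[J(r+Y)]\le r\E[J]+(d-1)X\le dX$. Applying \eqref{eq:holder} with $Z=J$ and $D=r+Y$ gives
\[
\theta_kc'(s)\ge\mu(1-2/d)^2\ge\mu(1-4/S_k).\qedhere
\]
\end{proof}

Lastly, a scheme that does not know $c$ must make each reward depend on the other agents. This follows from the usual equal-revenue argument.

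\begin{theorem}\label{thm:airs}
Let all types be $1$, let $B=bn$, and consider the costs $c(x)=2^jbx$ for $j=0,\dots,K$. A fixed AIRS that induces best responses within the budget for all these costs achieves at most $\frac2K\OPT_1$ for one of them.
\end{theorem}
\begin{proof}
For the $j$-th cost, $\OPT_1=n2^{-j}$. Let $U_j$ be an agent's optimal utility, so that $U_0\le b$ and $U_K\ge0$. Suppose that the AIRS always achieves a fraction $\rho$. Then for the $j$-th cost some best response is at least $\rho2^{-j}$. Playing it under the previous cost shows that $U_{j-1}\ge U_j+\rho b/2$. Summing over $j$ gives $\rho\le2/K$.
\end{proof}

For fixed $b$ and $K$, the rank-weighted scheme with $M=1$ achieves a $1-o(1)$ fraction of $\OPT_1$ for all these costs as $n\to\infty$.

\section{Conclusion}

For costs $\theta c(x)$ with convex $c$ and independent finitely supported types, a large platform can approach the optimal AIRS while knowing only the pooled type distribution or only the cost function. It can do so in every equilibrium and without ever exceeding its budget. If it knows neither, the best guarantee is $\frac12$. Several questions remain. We do not know whether the loss $M\sqrt{n\ln n}$ in Theorem~\ref{thm:main} can be reduced to $O(M)$. Our proofs also rely on convexity and on the product form of the costs. What can be guaranteed without them? Do the guarantees survive when agents learn by repeated play instead of knowing the instance?

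\end{document}
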